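\documentclass[12pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathcal{W}_\gamma}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\diag}{\operatorname{diag}}

\title{Training equilibrium networks to global optimality with a near-minimal number of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equilibrium network with $n$ neurons has $n^2$ recurrent weights, so about $\sqrt N$ neurons ought to be enough to fit $N$ observations. The known training guarantees ask for at least $N$ neurons, and they depend on a suitable initialisation.

This paper closes the gap, up to a logarithmic factor, for tanh networks with Gaussian inputs of dimension at least $n$. If $N\le cn^2/\log^4n$, then with high probability, for all bounded labels at once, every stationary point of the squared loss on a spectral-norm ball of radius $c'\log^{-3/2}n$ has zero loss. Projected gradient descent and a damped spectral iteration converge geometrically from every point of the ball. The readout is fixed and has unit norm.

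We also treat arbitrary distinct inputs and arbitrary differentiable convex losses. With softplus neurons, random input weights and a trained readout, $O(N)$ neurons remove every spurious local minimum from a ball of any fixed radius below one. Two examples show that the feedback loops and the condition on the input weights are both needed.
\end{abstract}

\section{Introduction}

Equilibrium networks are recurrent neural networks whose output is read once the state has settled at a fixed point. They date back to Almeida (1987) and Pineda (1987), and have since been used for language (Bai et al., 2019), images (Bai et al., 2020) and graphs (Gu et al., 2020). A common way to keep the fixed point unique is to confine the recurrent matrix to a norm ball, where the network is a contraction, and to train it by projected gradient steps (El Ghaoui et al., 2021; Miller \& Hardt, 2019).

The loss is not convex, but several works show that it can be minimised. Kawaguchi (2021) treats linear equilibrium models. For nonlinear models and $N$ observations, Gao et al. (2022), Ling et al. (2023) and Truong (2025) prove that gradient descent converges when the number of neurons is at least quadratic in $N$. Gao and Gao (2022) reduce this to a linear number under conditions on the initialisation.

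More is known about feedforward networks. Oymak and Soltanolkotabi (2020) prove convergence with order $N^2$ weights, and observe that order $N$ suffices in experiments. With a nearly linear number of weights, the Jacobian at a fixed parameter is well conditioned (Montanari \& Zhong, 2022; Soltanolkotabi et al., 2019), most random labels can be memorised (Daniely, 2020), and gradient descent reaches zero loss if the output layer is multiplied by a large factor (Bombari et al., 2022). A layer of $N$ neurons makes nondegenerate local minima global (Nguyen \& Hein, 2017), although degenerate spurious minima exist at every width (Ding et al., 2022; Fukumizu \& Amari, 2000; Petzka \& Sminchisescu, 2021).

For nonlinear equilibrium networks two questions have, to our knowledge, remained open. The first is whether they can be trained with fewer than $N$ neurons, and in particular with the $\sqrt N$ suggested by counting weights. The second is whether their loss has spurious local minima away from the initialisation, including on the boundary of the constraint.

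This paper answers the first question for Gaussian inputs. Theorem 1 shows that order $\sqrt N\log^2N$ neurons suffice, that the constrained problem has no spurious stationary point, and that two first order methods converge from any feasible start. The proof controls the Jacobian on a whole spectral-norm ball, whose Frobenius radius is nearly $\sqrt n$. Theorem 2 answers the second question for arbitrary data and order $N$ neurons. It makes no assumption on the rank of the features.

The paper proceeds as follows. We first write the network and its first order conditions in terms of the activations, and prove Theorem 1. We then turn to arbitrary data and prove Theorem 2. Next, two small examples mark the limits of that theorem, and we conclude. The lemmas are proved in the appendix.

\section{Equilibrium networks with few neurons}

This section sets up the model and proves the main result. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\circ$ for the entrywise product. The letters $c,C$ denote positive constants that may change between lines. They are universal unless we say otherwise. Throughout, $L=\log n$.

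\subsection{The network in the activation domain}

Let $\phi$ be a continuously differentiable function with $0<\phi'\le1$, applied entrywise. Given an input $x_i\in\R^d$, the network computes
\begin{equation}\label{eq:model}
u_i=Wz_i+Vx_i,\qquad z_i=\phi(u_i),\qquad f_i=\beta^\top z_i,
\end{equation}
where $W\in\R^{n\times n}$, $V\in\R^{n\times d}$ and $\beta\in\R^n$. The recurrent matrix ranges over
\[
\Ball=\{W:\|W\|\le\gamma\},\qquad 0<\gamma<1.
\]

Valdes (2024) calls this form of the network the activation domain, and we use two properties noted there. First, $u\mapsto W\phi(u)+Vx_i$ is a contraction, so $u_i$ exists and is unique. Second, once the activations are given, the equation is linear in the weights. Hence any feasible matrix that agrees with $W$ on $z_1,\dots,z_N$ has the same equilibria.

\subsection{Statistical model}

For the rest of this section we assume the following.
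\begin{enumerate}[label=\alph*)]
\item The activation is $\phi=\tanh$, and $\beta$ is fixed, with entries $\pm n^{-1/2}$.
\item The inputs $x_1,\dots,x_N$ are independent standard Gaussian vectors in $\R^d$, with $d\ge n$.
\item The matrix $V$ is fixed and has orthonormal rows. Thus the vectors $h_i=Vx_i$ are independent and standard Gaussian in $\R^n$.
\end{enumerate}
The labels $y\in[-1,1]^N$ are arbitrary and may depend on the inputs. With $f(W)=(f_1,\dots,f_N)$, the training problem is
\begin{equation}\label{eq:problem}
\underset{W\in\Ball}{\text{minimise}}\quad \Loss(W)=\tfrac12\|r\|^2,\qquad r=f(W)-y.
\end{equation}
If $n^2<N$, the image of the smooth map $f$ is a null set in $\R^N$. So $n\ge\sqrt N$ is necessary for fitting all labels.

\subsection{First order conditions}

Let $D_i=\diag\phi'(u_i)$. The implicit function theorem applied to \eqref{eq:model} gives the derivative $J_WA\in\R^N$ of the predictions in a direction $A$:
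\begin{equation}\label{eq:jac}
(J_WA)_i=\beta^\top(D_i^{-1}-W)^{-1}Az_i=\mu_i^\top Az_i,\qquad \mu_i=D_i(\beta+W^\top\mu_i).
\end{equation}
The $\mu_i$ are the multipliers of recurrent backpropagation (Almeida, 1987; Pineda, 1987). The gradient of the loss is
\[
G=J_W^*r=\sum_{i=1}^N r_i\,\mu_iz_i^\top .
\]
Take a singular value decomposition $G=O_1\Sigma O_2^\top$ and put $B(W)=-\gamma O_1O_2^\top$. This matrix minimises $\langle G,\cdot\rangle$ over $\Ball$. We call $W$ \emph{stationary} if $\langle G,\widetilde W-W\rangle\ge0$ for all $\widetilde W\in\Ball$. Equivalently, the quantity
\begin{equation}\label{eq:gapdef}
\langle G,W-B(W)\rangle=\langle G,W\rangle+\gamma\|G\|_*
\end{equation}
is zero. Every local minimum of \eqref{eq:problem} is stationary, including those on the boundary.

We measure changes of the predictions, and residuals, by the pair of dual norms
\[
\tn{\xi}=\max\Big\{\frac{\|\xi\|}{n},\frac{\|\xi\|_\infty}{\sqrt n}\Big\},\qquad
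\tn{r}_\circ=\max_{\tn\xi\le1}\langle r,\xi\rangle .
\]
The reason is that, by Lemmas 4 and 5, $J_0$ maps the spectral unit ball onto the unit ball of $\tn\cdot$, up to a logarithmic factor. For any splitting $r=r_1+r_2$, the definition gives
\begin{equation}\label{eq:dual}
\sqrt n\,\|r\|\le\tn r_\circ\le\sqrt n\,\|r_1\|_1+n\|r_2\| .
\end{equation}

\subsection{Global optimality and two iterative methods}

\textbf{Theorem 1:}\\
There are universal constants $c_1,\dots,c_4>0$ and $n_0$ such that the following holds. Let $n\ge n_0$,
\[
\gamma=\frac{c_1}{\log^{3/2}n}\qquad\text{and}\qquad N\le\frac{c_2\,n^2}{\log^4n}.
\]
Then, with probability at least $1-e^{-\sqrt n}$ over the inputs, for every $y\in[-1,1]^N$ and every $W\in\Ball$:
\begin{enumerate}[label=\alph*)]
\item If $W$ is stationary, then $\Loss(W)=0$. In particular, the minimum of \eqref{eq:problem} is zero and every local minimum is global.
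\item The step $\delta=c_3Ln^{-3/2}\|r\|$ is at most one, and $W^+=(1-\delta)W+\delta B(W)$ satisfies
\[
\Loss(W^+)\le\Big(1-\frac{c_4}{nL}\Big)\Loss(W).
\]
\item If $0<\eta\le c_4/(Nn^{3/2})$ and $W^+$ is the Frobenius projection of $W-\eta G$ onto $\Ball$, then
\[
\Loss(W^+)\le\Big(1-\frac{c_4\eta}{L}\Big)\Loss(W).
\]
\end{enumerate}

\noindent Demonstration:

1) We first collect the estimates on the inputs. Lemmas 4 and 5 provide a constant $K\ge1$ and a number $\kappa=c_0/\sqrt L\le1$ such that, with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:three}
\tn{J_0A}\le K\|A\|,\qquad \tn{(J_W-J_0)A}\le\frac{\kappa}{20}\|A\|,\qquad \|J_0^*r\|_*\ge\kappa\tn r_\circ
\end{equation}
for all $W\in\Ball$, all $A$ and all $r\in\R^N$. For the second inequality we chose $c_1$ so small that the factor $C\gamma L$ of Lemma 4 is at most $\kappa/20$.

Each $f_i(0)=\beta^\top\phi(h_i)$ is an odd, $1$-Lipschitz function of $h_i$. By Gaussian concentration and \eqref{eq:squares}, we have $\|f(0)\|\le C\sqrt{N+n}$ and $\|f(0)\|_\infty\le n^{1/3}$, except with probability $e^{-n}+2Ne^{-n^{2/3}/2}$. Since $\kappa\gamma=c_0c_1/L^2$, a small $c_2$ and a large $n_0$ give
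\begin{equation}\label{eq:labels}
\tn{f(0)-y}\le\frac{\kappa\gamma}{20}\qquad\text{for all }y\in[-1,1]^N .
\end{equation}
The total probability of failure is below $e^{-\sqrt n}$. The rest of the argument is deterministic.

2) We bound both terms of \eqref{eq:gapdef} from below. By duality, the second inequality in \eqref{eq:three} gives $\|(J_W-J_0)^*r\|_*\le\frac{\kappa}{20}\tn r_\circ$. Hence $\|G\|_*\ge\frac{19}{20}\kappa\tn r_\circ$. Next, $f(W)-f(0)=\int_0^1J_{tW}W\,dt$, so
\[
J_WW-r=\big(y-f(0)\big)+\int_0^1(J_W-J_{tW})W\,dt .
\]
By \eqref{eq:three} and \eqref{eq:labels}, the right side has $\tn\cdot$-norm at most $\frac{3}{20}\kappa\gamma$. Therefore
\[
\langle G,W\rangle=\langle r,J_WW\rangle\ge\|r\|^2-\tfrac3{20}\kappa\gamma\tn r_\circ .
\]
Adding the two bounds, and writing $B=B(W)$, we find
\begin{equation}\label{eq:gap}
\langle G,W-B\rangle\ge\tfrac45\kappa\gamma\tn r_\circ\ge\tfrac45\kappa\gamma\sqrt n\,\|r\| .
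\end{equation}
So $r=0$ at every stationary point. A minimum exists because $\Ball$ is compact, and this proves a). The integral formula for $f(W)-f(0)$ also gives $\|r\|\le2K\gamma n$, which we use below.

3) For any $\delta\in[0,1]$, the residual at $(1-\delta)W+\delta B$ is $r+\delta\xi$, where
\[
\xi=\int_0^1J_{W+t\delta(B-W)}(B-W)\,dt .
\]
Since $\|B-W\|\le2\gamma$, \eqref{eq:three} gives $\|\xi\|\le4K\gamma n$ and $\tn{\xi-J_W(B-W)}\le\kappa\gamma/5$. Together with \eqref{eq:gap} and \eqref{eq:dual}, the latter gives $\langle r,\xi\rangle\le-\frac12\kappa\gamma\sqrt n\|r\|$. Thus
\[
\|r+\delta\xi\|^2\le\|r\|^2-\delta\kappa\gamma\sqrt n\,\|r\|+16\delta^2K^2\gamma^2n^2 .
\]
Choose $\delta=\kappa\|r\|/(32K^2\gamma n^{3/2})$. This has the form stated in b), and is at most one. The right side becomes $\big(1-\kappa^2/(64K^2n)\big)\|r\|^2$, which proves b).

4) Part c) follows by the argument of Karimi et al. (2016). Lemma 1 and the bound $|r_i|\le2\sqrt n$ show that the gradient is $CNn^{3/2}$-Lipschitz on $\Ball$ in the Frobenius norm. For small $c_4$, the projected step therefore satisfies
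\[
\Loss(W^+)\le\Loss(W)+\min_{\widetilde W\in\Ball}\Big\{\langle G,\widetilde W-W\rangle+\frac1{2\eta}\|\widetilde W-W\|_F^2\Big\}.
\]
Take $\widetilde W=W+\delta(B-W)$ with $\delta=\eta\kappa\|r\|/(5\gamma\sqrt n)\le1$. By \eqref{eq:gap} and $\|B-W\|_F^2\le4\gamma^2n$, the minimum is at most
\[
-\tfrac45\delta\kappa\gamma\sqrt n\,\|r\|+\frac{2\delta^2\gamma^2n}{\eta}=-\tfrac4{25}\eta\kappa^2\Loss(W).
\]
QED.

\medskip
The iteration in b) is the method of Frank and Wolfe (1956) on the spectral ball, which Pethick et al. (2025) use to train deep networks. It reduces the loss by a factor $\varepsilon$ in $O(n\log n\log(1/\varepsilon))$ steps.

The gain from $N$ to $\sqrt N$ neurons comes from the second inequality in \eqref{eq:three}. For $\|A\|\le1$, the deterministic bound on one entry of $(J_W-J_0)A$ is $C\gamma\sqrt n$. Summing it over the observations gives $C\gamma\sqrt{nN}$, which is of order $\gamma n$ only when $N=O(n)$. Lemma 3 shows that a typical entry is only of order $\gamma\sqrt L$, with tails light enough for a union bound over all $W$ and $A$. That union bound also removes the dependence between the trained matrix and the data.

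\section{Arbitrary data and a trained readout}

We now drop the assumptions of Section 2.2. The inputs are arbitrary, in any dimension, the radius $\gamma$ is a constant, and $\beta$ is trained along with $W$. For a convex and differentiable $\ell:\R^N\to\R$, the problem is
\begin{equation}\label{eq:problem2}
\underset{W\in\Ball,\ \beta\in\R^n}{\text{minimise}}\quad \ell(f_1,\dots,f_N).
\end{equation}
If $z_1,\dots,z_N$ are linearly independent, stationarity in $\beta$ already implies optimality. The difficulty lies in the points where they are dependent.

We only ask that the input weights distribute each difference of inputs over many neurons. Call $v\in\R^n$ \emph{$m$-spread} if $\|v_S\|>\gamma\|v\|$ for every set $S$ of at least $m$ coordinates.

\medskip
\noindent\textbf{Theorem 2:}\\
Let $n>2N$ and $0<\gamma<1$. Assume one of the following.
\begin{enumerate}[label=\alph*)]
\item $\phi$ is positive and $\phi'$ is injective, as for the softplus $\phi(u)=\log(1+e^u)$. The vectors $V(x_i-x_j)$, for $i\ne j$, are $(n-2N)$-spread.
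\item $\phi=\tanh$. The vectors $V(x_i-x_j)$, for $i\ne j$, and $V(x_i+x_j)$, for all $i,j$, are $(n/2-N)$-spread.
\end{enumerate}
Then, at every local minimum of \eqref{eq:problem2}, the predictions minimise $\ell$ over all of $\R^N$.

\medskip
\noindent Demonstration:\\
Let $(W,\beta)$ be a local minimum and put $r=\nabla\ell(f)$. By convexity it suffices to show that $r=0$. We move the parameters without changing the predictions, and collect the first order conditions at all the points so reached. This general device appears in Kawaguchi et al. (2019) and Laurent and von Brecht (2018). Here the move closes a feedback loop, which gives each observation a pole of its own.

1) We claim that $D_i-D_j$ has rank greater than $2N$ whenever $i\ne j$. Otherwise the two slope vectors agree on at least $n-2N$ neurons. In case a), $w=u_i-u_j$ then vanishes on a set $S$ of that size. In case b), one of the vectors $w=u_i\mp u_j$ vanishes on a set $S$ of size at least $n/2-N$. Let $v=V(x_i\mp x_j)\neq0$, with the matching sign. By \eqref{eq:model},
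\[
\|w-v\|=\|W(z_i\mp z_j)\|\le\gamma\|w\|,
\]
where the plus sign uses that tanh is odd. So $w\neq0$, and the sine of the angle between $v$ and $w$ is at most $\gamma$. Hence $\|v_S\|\le\operatorname{dist}(v,\R w)\le\gamma\|v\|$, against the hypothesis.

2) Let $\mathcal Z$ be the span of the $z_i$, and let $\Pi$ be the orthogonal projection onto it. For unit vectors $k\in\mathcal Z^\perp$ and $a\in(W\mathcal Z)^\perp$, and for $0<t<1$ and $|s|\le\gamma/2$, define
\[
W_{t,s}=(1-t)W+t\,(W\Pi+s\,ak^\top),\qquad \beta_\tau=\beta+\tau k .
\]
For any unit vector $b\in\mathcal Z$ and any $\sigma\in\R$ we have
\begin{equation}\label{eq:feasible}
\|W\Pi+s\,ak^\top+\sigma\,ab^\top\|^2\le\gamma^2+2\sigma^2 .
\end{equation}
Indeed, let $v_1\in\mathcal Z$ and $v_2\in\mathcal Z^\perp$. The image of $v_1+v_2$ is the orthogonal sum of $Wv_1$ and $(s\,k^\top v_2+\sigma\,b^\top v_1)a$. Its squared norm is at most $(\gamma^2+2\sigma^2)\|v_1\|^2+2s^2\|v_2\|^2$.

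Taking $\sigma=0$ shows that $W_{t,s}\in\Ball$. Also $W_{t,s}z_i=Wz_i$ and $k^\top z_i=0$. So $(W_{t,s},\beta_\tau)$ has the same equilibria, slopes and predictions as $(W,\beta)$. Since $\|W_{t,s}-W\|\le2t\gamma$, we can fix a small $t>0$ such that all these points are local minima, for all $a,k,s$ as above and all small $\tau$.

3) We now choose $a$ and $k$. Let $H_i=(D_i^{-1}-W_{t,0})^{-1}$. It has rank $n>2N$, and by step 1,
\[
H_i-H_j=H_i(D_j^{-1}-D_i^{-1})H_j
\]
has rank greater than $2N$ for $i\neq j$. The spaces $\mathcal Z^\perp$ and $(W\mathcal Z)^\perp$ have codimension at most $N$. So none of the bilinear forms $k^\top H_ia$ and $k^\top(H_i-H_j)a$ vanishes identically on these spaces, and neither does their product. We may therefore choose $a$ and $k$ so that the numbers $\lambda_i=k^\top H_ia$ are distinct and nonzero.

4) By \eqref{eq:feasible}, the matrix $W_{t,s}+t\sigma\,ab^\top$ is within distance $O(\sigma^2)$ of $\Ball$, for either sign of $\sigma$. At the local minimum $(W_{t,s},\beta_\tau)$, the derivative in the direction $ab^\top$ must then vanish. By \eqref{eq:jac},
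\[
\sum_ir_i\;\beta_\tau^\top(D_i^{-1}-W_{t,s})^{-1}a\;\,b^\top z_i=0 .
\]
Subtracting the same identity at $\tau=0$ replaces $\beta_\tau$ by $k$. The Sherman--Morrison formula gives $k^\top(D_i^{-1}-W_{t,s})^{-1}a=\lambda_i/(1-ts\lambda_i)$. Since $b$ is any unit vector of $\mathcal Z$, we find
\[
\sum_i\frac{\lambda_i}{1-ts\lambda_i}\,r_iz_i=0\qquad\text{for all }|s|\le\gamma/2 .
\]
Expanding in $s$ gives $\sum_i\lambda_i^p\,r_iz_i=0$ for $p=1,\dots,N$. This Vandermonde system is invertible, so $r_iz_i=0$ for every $i$. Finally $z_i\ne0$: in case a) because $\phi>0$, and in case b) because $Vx_i\ne0$. Hence $r=0$. QED.

\medskip
Random input weights satisfy the hypothesis, and they keep satisfying it under large perturbations.

\medskip
\noindent\textbf{Corollary:}\\
Let $\phi$ be the softplus, with $\gamma<1$ and distinct inputs. Alternatively, let $\phi=\tanh$, with $\gamma\le1/4$ and nonzero inputs such that $x_i\ne\pm x_j$ for $i\neq j$. Let $V_0$ have independent standard Gaussian entries. There are $c,C>0$, depending only on $\gamma$, such that if $n\ge CN$, then with probability at least $1-Ce^{-cn}$ the conclusion of Theorem 2 holds for every $\ell$ and every $V$ with $\|V-V_0\|\le c\sqrt n$.

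\medskip
\noindent Demonstration:\\
For a unit vector $x$, the vector $V_0x$ is standard Gaussian and $\|Vx-V_0x\|\le c\sqrt n$. Being spread does not depend on scale. Apply Lemma 6 to each of the at most $2N^2\le n^2$ directions in Theorem 2, and take a union bound. QED.

\medskip
A local minimum in $(W,V,\beta)$ is also a local minimum in $(W,\beta)$. So both results apply when $V$ is trained as well, at every point where $V$ meets their hypotheses.

\section{Two simple examples}

Both examples use softplus neurons, $n\ge3$, three scalar inputs and the squared loss. In both, $V$ and $\beta$ are trained. We use the following consequence of convexity. A point with predictions $f^*$ and residual $r$ is a local minimum if all nearby predictions satisfy $\langle r,f-f^*\rangle\ge0$.

The first example shows that loops are needed. It duplicates a neuron, as in Fukumizu and Amari (2000). The functions $\phi(x)$, $x\phi'(x)$ and $x^2\phi''(x)$ vanish to different orders at zero, so they are linearly independent on some three points $x_1,x_2,x_3$. We can therefore choose $r\in\R^3$ so that $\psi(v)=\sum_ir_i\phi(vx_i)$ has $\psi(1)=\psi'(1)=0$ and $\psi''(1)>0$. Freeze $W=0$, let every entry of $V$ be $1$ and every entry of $\beta$ be $1/n$, and set $y=f^*-r$. Nearby,
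\[
\langle r,f-f^*\rangle=\sum_l\beta_l\,\psi(V_l)\ge0,
\]
so this is a local minimum. It is spurious, because the vectors $(\phi(vx_i))_{i\le3}$, $v\in\R$, span $\R^3$. Yet its input weights satisfy hypothesis a) of Theorem 2 as soon as $n>6/(1-\gamma^2)$. The point then stops being a local minimum once $W$ is released.

The second example shows that some condition on $V$ is needed. It uses a constant network, in the spirit of Ding et al. (2022). Take inputs $(-1,0,1)$ and labels $(0,3,0)$, and train all the parameters. Let $W=0$, $V=0$ and $\beta_l=1/(n\log2)$. Then $f^*=(1,1,1)$ and $r=(1,-2,1)$. As a function of the injected vector $h=Vx$, the output has Hessian $\frac14\diag(\beta)\succ0$ at $h=0$. By continuity, every nearby network is a convex function of $x\in[-1,1]$, and so $\langle r,f-f^*\rangle\ge0$. This local minimum is spurious, because three neurons with input weights $0,1,-1$ can fit any labels.

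\section{Conclusions}

For Gaussian inputs, a contractive equilibrium network can be trained to zero loss with order $\sqrt N\log^2N$ neurons, from any feasible initialisation. This is optimal up to the logarithm, whereas the earlier guarantees need at least $N$ neurons. For arbitrary inputs, order $N$ neurons remove all spurious local minima, provided that the input weights are spread.

The results have limits. Theorem 1 assumes Gaussian inputs of dimension at least $n$, while the earlier guarantees allow more general data. It concerns constrained methods, and its radius $\gamma$ decreases logarithmically with $n$. We do not know whether it holds for a constant radius and $N=cn^2$. Theorem 2 gives no rate of convergence, and we do not know whether its number of neurons is optimal.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
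\item Almeida, L. B. (1987). A learning rule for asynchronous perceptrons with feedback in a combinatorial environment. \emph{IEEE First International Conference on Neural Networks}.
\item Bai, S., Kolter, J. Z., \& Koltun, V. (2019). Deep equilibrium models. \emph{NeurIPS}.
\item Bai, S., Koltun, V., \& Kolter, J. Z. (2020). Multiscale deep equilibrium models. \emph{NeurIPS}.
\item Bombari, S., Amani, M. H., \& Mondelli, M. (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}.
\item Bubeck, S., \& Sellke, M. (2021). A universal law of robustness via isoperimetry. \emph{NeurIPS}.
\item Daniely, A. (2020). Neural networks learning and memorization with (almost) no over-parameterization. \emph{NeurIPS}.
\item Ding, T., Li, D., \& Sun, R. (2022). Suboptimal local minima exist for wide neural networks with smooth activations. \emph{Mathematics of Operations Research, 47}.
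\item El Ghaoui, L., Gu, F., Travacca, B., Askari, A., \& Tsai, A. (2021). Implicit deep learning. \emph{SIAM Journal on Mathematics of Data Science, 3}.
\item Frank, M., \& Wolfe, P. (1956). An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly, 3}.
\item Fukumizu, K., \& Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks, 13}.
\item Gao, T., \& Gao, H. (2022). Gradient descent optimizes infinite-depth ReLU implicit networks with linear widths. arXiv:2205.07463.
\item Gao, T., Liu, H., Liu, J., Rajan, H., \& Gao, H. (2022). A global convergence theory for deep ReLU implicit networks via over-parameterization. \emph{ICLR}.
\item Gu, F., Chang, H., Zhu, W., Sojoudi, S., \& El Ghaoui, L. (2020). Implicit graph neural networks. \emph{NeurIPS}.
\item Karimi, H., Nutini, J., \& Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. \emph{ECML PKDD}.
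\item Kawaguchi, K. (2021). On the theory of implicit deep learning: Global convergence with implicit layers. \emph{ICLR}.
\item Kawaguchi, K., Huang, J., \& Kaelbling, L. P. (2019). Every local minimum value is the global minimum value of induced model in nonconvex machine learning. \emph{Neural Computation, 31}.
\item Laurent, T., \& von Brecht, J. (2018). Deep linear networks with arbitrary loss: All local minima are global. \emph{ICML}.
\item Ling, Z., Xie, X., Wang, Q., Zhang, Z., \& Lin, Z. (2023). Global convergence of over-parameterized deep equilibrium models. \emph{AISTATS}.
\item Litvak, A. E., Pajor, A., Rudelson, M., \& Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. \emph{Advances in Mathematics, 195}.
\item Miller, J., \& Hardt, M. (2019). Stable recurrent models. \emph{ICLR}.
\item Montanari, A., \& Zhong, Y. (2022). The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Annals of Statistics, 50}.
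\item Nguyen, Q., \& Hein, M. (2017). The loss surface of deep and wide neural networks. \emph{ICML}.
\item Oymak, S., \& Soltanolkotabi, M. (2020). Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. \emph{IEEE Journal on Selected Areas in Information Theory, 1}.
\item Pethick, T., Xie, W., Antonakopoulos, K., Zhu, Z., Silveti-Falls, A., \& Cevher, V. (2025). Training deep learning models with norm-constrained LMOs. \emph{ICML}.
\item Petzka, H., \& Sminchisescu, C. (2021). Non-attracting regions of local minima in deep and wide neural networks. \emph{Journal of Machine Learning Research, 22}.
\item Pineda, F. J. (1987). Generalization of back-propagation to recurrent neural networks. \emph{Physical Review Letters, 59}.
\item Soltanolkotabi, M., Javanmard, A., \& Lee, J. D. (2019). Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Transactions on Information Theory, 65}.
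\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES, 81}.
\item Truong, L. V. (2025). Global convergence rate of deep equilibrium models with general activations. \emph{Transactions on Machine Learning Research}.
\item Valdes, G. (2024). Calibrating neural networks' parameters through optimal contraction in a prediction problem. arXiv:2406.10703.
\item Vershynin, R. (2018). \emph{High-dimensional probability}. Cambridge University Press.
\end{list}}

\begin{appendices}
\section{Lemmas}

Lemmas 1 to 5 are set in the model of Section 2.2, with $n$ large. We write $\|X\|_{\psi_2}=\inf\{K>0:\E e^{X^2/K^2}\le2\}$. If $X_1,\dots,X_N$ are independent and $\|X_i\|_{\psi_2}\le K$, Markov's inequality gives
\begin{equation}\label{eq:squares}
\Pr\Big(\sum_iX_i^2>K^2(N+t)\Big)\le e^{-t}.
\end{equation}
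We also use four standard facts (Talagrand, 1995; Vershynin, 2018).
\begin{enumerate}[label=(F\arabic*)]
\item If $h$ is standard Gaussian and $F$ is $K$-Lipschitz, then $\Pr(|F(h)-\E F(h)|>t)\le2e^{-t^2/(2K^2)}$. So $F(h)$ differs from its mean, and from any median, by at most $CK$ in $\psi_2$ norm.
\item If $X$ has independent coordinates bounded by a universal constant, and $F$ is convex and $K$-Lipschitz, then $\Pr(|F(X)-\E F(X)|>t)\le Ce^{-ct^2/K^2}$.
\item Let $P\in\R^{N\times m}$ have independent centred entries of variance one, bounded by a universal constant, and let $m\ge Cs\log(eN)$. With probability at least $1-2e^{-cm}$, every submatrix $P_S$ of at most $s$ rows satisfies $\frac m2I\preceq P_SP_S^\top\preceq2mI$.
\item For $\varepsilon\le1$, a subset of the unit ball of a $p$-dimensional normed space contains an $\varepsilon$-net with at most $(3/\varepsilon)^p$ points.
\end{enumerate}
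For a single injected vector $h\in\R^n$ and a direction $A$, we put
\[
u=W\phi(u)+h,\qquad z=\phi(u),\qquad g=\phi'(u),\qquad D=\diag g,
\]
\[
\dot u=(I-WD)^{-1}Az,\qquad \dot f=\beta^\top(g\circ\dot u).
\]
Thus $(J_WA)_i=\dot f(h_i)$. A subscript $0$ marks the same quantities at $W=0$.

\subsection{Lemma 1}

Let $\|W\|,\|\widetilde W\|\le1/2$ and $\|A\|\le1$.
\begin{enumerate}[label=\alph*)]
\item As functions of $h$, the vectors $u,z,g$ are $2$-Lipschitz, and $u,z,\dot u,\dot f$ are odd.
\item $\|z\|,\|g\|\le\sqrt n$ and $|\dot f|\le\|\dot u\|\le2\sqrt n$.
\item Replacing $W$ by $\widetilde W$ changes $\dot f$ by at most $Cn\|W-\widetilde W\|$.
\end{enumerate}

\noindent Demonstration:\\
Mark with a tilde the quantities at $(\widetilde W,\tilde h)$. We have $|\phi|,|\phi'|,|\phi''|\le1$ and $\|(I-WD)^{-1}\|\le2$, which gives b). Subtracting the defining equations gives
\[
\|\tilde u-u\|\le2\|\tilde h-h\|+2\sqrt n\,\|\widetilde W-W\|
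\]
and
\begin{equation}\label{eq:resolvent}
(I-\widetilde W\widetilde D)(\tilde{\dot u}-\dot u)=A(\tilde z-z)+(\widetilde W\widetilde D-WD)\dot u .
\end{equation}
The first inequality also bounds $\|\tilde z-z\|$, $\|\tilde g-g\|$ and $\|\widetilde D-D\|$. It gives the Lipschitz claim in a). Oddness follows from the uniqueness of $u$, since $\phi$ is odd and $\phi'$ is even. For $\tilde h=h$, equation \eqref{eq:resolvent} and b) give $\|\tilde{\dot u}-\dot u\|\le Cn\|\widetilde W-W\|$, and c) follows. QED.

\subsection{Lemma 2}

Say that a function $F$ on $\R^n$ is \emph{$K$-Lipschitz from $\Omega$} if
\[
\|F(\tilde h)-F(h)\|\le K\|\tilde h-h\|\qquad\text{for all }h\in\Omega\text{ and all }\tilde h\in\R^n .
\]
Let $F$ be real, continuous, odd, and $K$-Lipschitz from a set $\Omega$ of Gaussian measure at least $1/2$. Then $\|F(h)\|_{\psi_2}\le CK$ for a standard Gaussian $h$.

\medskip
\noindent Demonstration:\\
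The function $\bar F(\tilde h)=\inf_{h\in\Omega}\{F(h)+K\|\tilde h-h\|\}$ is $K$-Lipschitz. The hypothesis gives
\[
F\le\bar F\le F+2K\operatorname{dist}(\cdot,\Omega).
\]
The distance to $\Omega$ is $1$-Lipschitz and has median zero. By (F1), $\|F-\E\bar F\|_{\psi_2}\le CK$. As $F$ is odd, $\E F=0$, and so $|\E\bar F|\le CK$. QED.

\subsection{Lemma 3}

Let $\gamma\sqrt L$ be below a small universal constant, and fix $W\in\Ball$ and $\|A\|\le1$. For a standard Gaussian $h$,
\[
|\dot f_0|\le\sqrt n,\qquad\|\dot f_0\|_{\psi_2}\le C,\qquad|\dot f-\dot f_0|\le C\gamma\sqrt n,\qquad\|\dot f-\dot f_0\|_{\psi_2}\le C\gamma\sqrt L .
\]

\noindent Demonstration:\\
The entries of $\beta$ are $\pm n^{-1/2}$, so for all vectors $p,q$,
\begin{equation}\label{eq:flat}
|\beta^\top(p\circ q)|\le n^{-1/2}\|p\|\|q\| .
\end{equation}
Hence $\dot f_0=\beta^\top(\phi'(h)\circ A\phi(h))$ is bounded by $\sqrt n$ and is $2$-Lipschitz. It is odd, so (F1) completes the first two claims.

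1) We show that $\dot u$ usually has small entries. Let $M$ be the least number with $\Pr(\|\dot u\|_\infty\le M)\ge3/4$, which is finite by Lemma 1. Put $\Omega_1=\{h:\|\dot u\|_\infty\le M\}$. For $h\in\Omega_1$ and any $\tilde h$,
\begin{equation}\label{eq:slope}
\|(\widetilde D-D)\dot u\|\le M\|\tilde g-g\|\le2M\|\tilde h-h\| .
\end{equation}
By \eqref{eq:resolvent} with $\widetilde W=W$, the map $\dot u$ is therefore $4(1+\gamma M)$-Lipschitz from $\Omega_1$. Apply Lemma 2 to each of its coordinates and take a union bound. The definition of $M$ then gives
\[
M\le C\sqrt L\,(1+\gamma M).
\]
Since $\gamma\sqrt L$ is small, $M\le C\sqrt L$ and $\gamma M\le1$. So $\dot u$ is $8$-Lipschitz from $\Omega_1$. Using \eqref{eq:slope} again, $D\dot u$ is $C\sqrt L$-Lipschitz from $\Omega_1$.

2) The recurrent term $e=u-h=Wz$ is odd and $2\gamma$-Lipschitz, and $\|e\|\le\gamma\sqrt n$. By (F1), the set $\Omega_2=\{h:\|e\|_\infty\le C\gamma\sqrt L\}$ has measure at least $3/4$. Let $\chi$ be $\phi$ or $\phi'$, so that $|\chi'|\le1$ and $|\chi''|\le2$. Between $h$ and $\tilde h$, the vector $\chi(u)-\chi(h)$ changes by
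\[
\big[\chi(\tilde h+\tilde e)-\chi(\tilde h+e)\big]+\big[\chi(\tilde h+e)-\chi(\tilde h)-\chi(h+e)+\chi(h)\big].
\]
The first bracket has norm at most $2\gamma\|\tilde h-h\|$, and the second at most $2\|e\|_\infty\|\tilde h-h\|$. Thus $z-z_0$ and $g-g_0$ are $C\gamma\sqrt L$-Lipschitz from $\Omega_2$. Their norms are at most $\gamma\sqrt n$ everywhere.

3) Let $\Omega=\Omega_1\cap\Omega_2$, which has measure at least $1/2$. By the two previous steps,
\[
\dot u-\dot u_0=A(z-z_0)+WD\dot u
\]
is $C\gamma\sqrt L$-Lipschitz from $\Omega$, and has norm at most $3\gamma\sqrt n$ everywhere. Now write
\[
\dot f-\dot f_0=\beta^\top\big((g-g_0)\circ\dot u\big)+\beta^\top\big((\dot u-\dot u_0)\circ g_0\big).
\]
In each product, the first factor has norm at most $C\gamma\sqrt n$ and is $C\gamma\sqrt L$-Lipschitz from $\Omega$. The second has norm at most $C\sqrt n$ and is $C$-Lipschitz from $\Omega$. By \eqref{eq:flat}, $\dot f-\dot f_0$ is bounded by $C\gamma\sqrt n$ and is $C\gamma\sqrt L$-Lipschitz from $\Omega$. It is odd, so Lemma 2 applies. QED.

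\subsection{Lemma 4}

Let $\gamma$ be as in Lemma 3 and $N\le n^2$. With probability at least $1-2e^{-n}$, for all $W\in\Ball$ and all $A$,
\[
\tn{J_0A}\le C\|A\|,\qquad\tn{(J_W-J_0)A}\le C\gamma L\|A\| .
\]

\noindent Demonstration:\\
Lemma 3 gives the required bounds on the largest entry. For the Euclidean norms we combine concentration in the inputs with a net over the parameters, as in Bubeck and Sellke (2021).

By (F4), the spectral unit ball has a $\frac12$-net with at most $6^{n^2}$ points. By linearity, restricting $A$ to this net loses at most a factor $2$. Inequality \eqref{eq:squares} with $t=Cn^2$ then gives $\|J_0A\|\le Cn\|A\|$ for all $A$, except with probability $e^{-n}$.

Next take a $\gamma n^{-2}$-net of $\Ball$ with at most $(3n^2)^{n^2}$ points. Lemma 3 and \eqref{eq:squares} with $t=Cn^2L$ give
\[
\|(J_W-J_0)A\|\le C\gamma\sqrt L\,\sqrt{N+n^2L}\;\|A\|\le C\gamma Ln\|A\|
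\]
for all $W$ in the net and all $A$, except with probability $e^{-n}$. By Lemma 1, passing from the net to an arbitrary $W$ adds at most $C\sqrt N\,n\cdot\gamma n^{-2}\|A\|\le C\gamma\|A\|$. QED.

\subsection{Lemma 5}

Let $N\le n^2/L^4$. There is a universal $c_0>0$ such that, with probability at least $1-Ce^{-cn}$,
\[
\|J_0^*r\|_*\ge\frac{c_0}{\sqrt L}\tn r_\circ\qquad\text{for all }r\in\R^N .
\]

\noindent Demonstration:\\
We treat the largest entries of $r$ separately from the others, a technique from Litvak et al. (2005).

1) We first extract two independent factors from $J_0^*r=\sum_ir_i(\beta\circ\phi'(h_i))\phi(h_i)^\top$. Let $m=\lfloor n/3\rfloor$ and define $P,Q\in\R^{N\times m}$ by
\[
P_{il}=\frac{\phi'(h_{i,l})-\phi'(h_{i,m+l})}{\sigma_1},\qquad Q_{il}=\frac{\phi(h_{i,2m+l})}{\sigma_2},
\]
where the universal constants $\sigma_1,\sigma_2$ make the variances one. All these entries are independent, centred and bounded. Up to the factor $\sigma_1\sigma_2n^{-1/2}$, the matrix $M(r)=P^\top\diag(r)Q$ arises from $J_0^*r$ by changing signs of rows, subtracting disjoint pairs of rows, and deleting rows and columns. Hence
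\begin{equation}\label{eq:block}
\|J_0^*r\|_*\ge c\,n^{-1/2}\|M(r)\|_* .
\end{equation}
Let $s=\lfloor cm/L\rfloor$, with $c$ so small that (F3) applies to $P$ and $Q$. Write $r=r_1+r_2$, where $r_1$ keeps the $\min(s,N)$ entries of largest modulus. Put $\rho(r)=\|r_2\|$. This is the distance from $r$ to the set of $s$-sparse vectors, so it is $1$-Lipschitz in $r$.

2) Let $S$ be the support of $r_1$. By (F3), $P_S$ and $Q_S$ have right inverses of norm at most $\sqrt{2/m}$. So $\|M(r_1)\|_*\ge\frac m2\|r_1\|_1$. Lemma 4 and duality give $\|J_0^*r_2\|_*\le Cn\rho(r)$. With \eqref{eq:block}, we find for all $r$
\begin{equation}\label{eq:head}
\|J_0^*r\|_*\ge c\sqrt n\,\|r_1\|_1-Cn\rho(r).
\end{equation}

3) Condition on a matrix $P$ that satisfies (F3), with rows $p_i^\top$. Fix $r$ with $\rho=\rho(r)>0$. The numbers $\min(1,sr_i^2/\rho^2)$ sum to at least $s$. Indeed, either the $s$ largest all equal one, or the remaining ones are not truncated and sum to $s$. Scale them down to weights $w_i\in[0,1]$ with sum exactly $s$. Such a vector $w$ is a convex combination of indicators of sets of size $s$. By (F3), the matrix $\Gamma=\sum_iw_ip_ip_i^\top$ therefore has $\|\Gamma\|\le2m$ and $\operatorname{tr}\Gamma\ge ms/2$.

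Let $R=P^\top\diag(r)$. Then $RR^\top\succeq(\rho^2/s)\Gamma$. So $T=\rho s^{-1/2}\,\Gamma^{1/2}(RR^\top)^{-1/2}$, with the inverse taken on the range, satisfies $\|T\|\le1$ and $(TR)(TR)^\top=(\rho^2/s)\Gamma$. Put $E=\rho^{-1}\sqrt{s/(2m)}\,TR$ and $\nu=\|E\|_F^2$. Then
\begin{equation}\label{eq:E}
\|E\|\le1,\qquad \frac s4\le\nu\le m,\qquad \|M(r)\|_*\ge\rho\sqrt{\frac{2m}{s}}\,\|EQ\|_* .
\end{equation}

4) The $m\times m$ matrix $X=EQ$ has independent centred columns $X_l$, with covariance $EE^\top$ and $\E\|X_l\|^4\le C\nu^2$. Thus
\[
\E\|X\|_F^2=m\nu,\qquad\E\|X^\top X\|_F^2\le Cm\nu^2+m^2\operatorname{tr}\big((EE^\top)^2\big)\le Cm^2\nu .
\]
H\"older's inequality, applied to the singular values of $X$, gives
\[
\E\|X\|_*\ge\frac{(\E\|X\|_F^2)^{3/2}}{(\E\|X^\top X\|_F^2)^{1/2}}\ge c\sqrt m\,s .
\]
The map $Q\mapsto\|EQ\|_*$ is convex and $\sqrt m$-Lipschitz in the Frobenius norm. By (F2) and \eqref{eq:E},
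\[
\|M(r)\|_*\ge c\,m\sqrt s\,\rho(r),
\]
except with probability $Ce^{-cs^2}$ over $Q$. The bound is trivial when $\rho(r)=0$.

5) Take an $n^{-4}$-net of the unit sphere of $\R^N$ with at most $e^{CNL}$ points. Since $NL\le n^2/L^3$ and $s^2\ge cn^2/L^2$, the bound of step 4 holds on the whole net, except with probability $Ce^{-cn}$. For every $v\in\R^N$ we have $\|M(v)\|_*\le Cm\|v\|_1\le Cn^2\|v\|$. Passing from the net to all vectors, and using \eqref{eq:block}, we find
\begin{equation}\label{eq:tail}
\|J_0^*r\|_*\ge\frac{cn}{\sqrt L}\,\rho(r)-Cn^{-2}\|r\| .
\end{equation}
Multiply \eqref{eq:head} by a small constant times $L^{-1/2}$, and add it to \eqref{eq:tail}. The result is
\[
2\|J_0^*r\|_*\ge\frac c{\sqrt L}\big(\sqrt n\,\|r_1\|_1+n\|r_2\|\big)-Cn^{-2}\|r\| .
\]
The lemma follows from the two inequalities in \eqref{eq:dual}. QED.

\subsection{Lemma 6}

For each $\gamma<1$ there are $\alpha,c,C>0$, depending only on $\gamma$, with the following property. If $h$ is standard Gaussian in $\R^n$, then with probability at least $1-Ce^{-cn}$ every $v$ with $\|v-h\|\le c\sqrt n$ is $(1-\alpha)n$-spread. For $\gamma\le1/4$ one may take $\alpha=0.51$.

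\medskip
\noindent Demonstration:\\
For any $\theta>0$ and any set $S$ of at least $(1-\alpha)n$ coordinates,
\[
\|h_S\|^2\ge\sum_{l=1}^n\min(h_l^2,\theta)-\theta\alpha n .
\]
Choose $\theta$ and $\alpha$ with $\E\min(h_1^2,\theta)-\theta\alpha>\gamma^2$. In general, take $\theta$ large and then $\alpha$ small. For $\gamma\le1/4$, take $\theta=4/9$ and $\alpha=0.51$. The expectation is then $0.2935\ldots$, and the difference exceeds $1/16$.

For a small $\varepsilon>0$, Hoeffding's inequality and (F1) now give, with probability at least $1-Ce^{-cn}$, that $\|h\|\le(1+\varepsilon)\sqrt n$ and that $\|h_S\|\ge(\gamma+4\varepsilon)\sqrt n$ for all such $S$. If $\|v-h\|\le\varepsilon\sqrt n$, then
\[
\|v_S\|\ge(\gamma+3\varepsilon)\sqrt n>\gamma(1+2\varepsilon)\sqrt n\ge\gamma\|v\| .
\]
QED.

\end{appendices}
\end{document}
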